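\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\setlist[enumerate]{label=\alph*.,leftmargin=*}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tc}{\theta_{crit}}
\newcommand{\td}{\theta^{\delta}_{crit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sparse Equisigned PCA:\\ A Sharp Computational Threshold for Signals of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The singular vectors of a $p\times n$ rank one signal-plus-noise matrix, with $p/n\to c$, lose all correlation with the signal when its strength $\theta$ drops below $c^{1/4}$. We determine where this breakdown point moves when the left singular vector $u$ is sparse and the right singular vector $v$ is equisigned. To every deterministic pair $(u,v)$ we attach an explicit threshold. Above it, one algorithm, which runs in almost linear time and knows the shape of neither vector, estimates $u$ and its support at the rates of an oracle that knows $v$. Below it, on a small neighborhood of the coordinate permutations of the pair, no polynomial of degree $o(\|v\|_1^4/n)$ and no algorithm making $o(\|v\|_1^4/(n\log^2 n))$ matrix-vector products correlates with the signal. An algorithm with running time $n^{O(1+\|v\|_1^4/n)}$ complements these bounds. The largest possible value of the threshold is $(c/e)^{1/4}$, whereas sign-constrained maximum likelihood breaks down at $(c/2)^{1/4}$. If both vectors are equisigned, the largest value is $(c/e^2)^{1/4}$.
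\end{abstract}

\section{Introduction}

Principal component analysis (PCA) by the singular value decomposition (SVD) finds a rank one signal in a $p\times n$ noise matrix only if the signal strength $\theta$ exceeds $c^{1/4}$, where $c=\lim p/n$ \cite{BGN}. Sparsity of the left singular vector $u$ lifts this restriction in principle. However, the known efficient methods gain a constant factor over the SVD only when $u$ has $s=O(\sqrt n)$ non-zero entries \cite{JL,DMcov}. For larger $s$, their running time is exponential in $s^2/n$ \cite{DKWB,HSV}.

Prasadan, Nadakuditi and Paul \cite{PNP} asked what can be gained when the right singular vector $v$ is deterministic and \emph{equisigned}, meaning that its non-zero entries share one sign. Intensities, concentrations and counts have this property. Their row-sum statistic finds coordinates of $u$ of size $\sqrt{\log p}/\|v\|_1$, and their row-norm statistic finds those of size $\sqrt{\log p}/n^{1/4}$. An oracle that knows $v$ reaches $\sqrt{\log p/n}$. They compare their procedures as the shape of $v$ varies, and their lower bounds concern those procedures only. This leaves open what the best efficient method can do for a given pair $(u,v)$, and how much the sign constraint is worth when nothing else is known.

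Two lines of work come closest. Montanari and Richard \cite{MR} analyze maximum likelihood under a sign constraint, for vectors whose empirical distribution converges along with its second moment. They find the worst-case breakdown point $(c/2)^{1/4}$, in our normalization. Deshpande and Montanari \cite{DM} and Hajek, Wu and Xu \cite{HWX} show that message passing locates a planted clique or a constant submatrix, of known size and height, down to a signal-to-noise ratio of $1/e$; the latter paper also treats constant rectangular blocks. The constant $e$ and the recursion behind it come from these papers. Sohn and Wein \cite{SW} prove the matching low-degree lower bound for a constant principal submatrix.

For a prior that does not change with the dimension, low-degree polynomials are now known not to beat Bayes message passing in the symmetric model \cite{MW,Li,FJSW}. Such a prior can be learned from the data above the SVD threshold \cite{ZSF}. These results do not cover sublinear sparsity. There the overlap with the signal starts polynomially small, and the best nonlinearity depends on a shape that we do not know.

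We give a threshold for deterministic signals of any shape, and a single algorithm that attains it. The algorithm learns weights to replace the equal weights of the row sum. It builds a nonlinear Krylov space, whose errors we can control over the logarithmically many rounds that may be needed. We prove lower bounds at the same threshold against matrix-vector algorithms and against low-degree polynomials. It follows that constant blocks are the \emph{least} favorable equisigned signals: the gain of $e$ found for them is available for every equisigned vector.

Section \ref{sec:model} sets up the model and defines the threshold, and Section \ref{sec:alg} gives the algorithm. The theorems appear in Section \ref{sec:main}. Section \ref{sec:shape} examines the role of the shape of $v$, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

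We observe
\begin{equation}\label{eq:model}
X=\theta uv^T+G\in\RR^{p\times n},
\end{equation}
where $G$ has i.i.d.\ $\mathcal N(0,1/n)$ entries. As in \cite{PNP} the noise level is known, and we have scaled it to one. The strength $\theta>0$ is fixed and $p/n\to c\in(0,\infty)$. The unit vectors $u$ and $v$ are deterministic and may depend on $n$ in any way. Since $v$ is equisigned, we may take $v\ge0$. Let $I$ be the support of $u$, and put
$$s=|I|,\qquad k=\|v\|_1^2\in[1,n].$$
If $v$ is constant on its support, then $k$ is the size of that support. An unmarked norm is Euclidean, $P_W$ is the orthogonal projection onto $W$, and scalar functions act on vectors entrywise.

\subsection{Motivation: Why Signs Help}

For a unit vector $w$ and $a\ge0$, define
\begin{equation}\label{eq:F}
F_w(a)=\sum_{i,j}w_iw_j\,e^{aw_iw_j}=\sum_{d\ge0}\frac{a^d}{d!}\Big(\sum_iw_i^{d+1}\Big)^2 .
\end{equation}
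This function is increasing. The term $d=1$, and the inequality $e^x\ge ex$, give
\begin{equation}\label{eq:e}
F_w(a)\ge a\ \text{ for every }w,\qquad F_w(a)\ge ea\ \text{ for equisigned }w.
\end{equation}

The following heuristic explains its role. Weighting the columns of $\sqrt nX$ by a unit vector $w$ gives $\pm\sqrt a\,u$ plus standard noise, where $a=\theta^2n\ip wv^2$. Applying a function to this vector and normalizing gives row weights $q$, of quality $b=\theta^2n\ip qu^2$. While $a=o(n)$, a Hermite expansion suggests that the best function yields $b=\theta^2F_u(a)/c$. Returning to the columns then yields $\theta^2F_v(b)$. By (\ref{eq:e}), a round trip multiplies $a$ by at least $e\theta^4/c$, while linear functions give only $\theta^4/c$.

\subsection{Problem Statement}

We want to know for which $\theta$ an efficient method can estimate $u$ under the loss $L(\widehat u,u)=\min_\pm\|u\pm\widehat u\|^2$, and recover $I$. The recursion above stalls when $\theta$ is below the number $\tc(u,v)$ defined by
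\begin{equation}\label{eq:crit}
\tc(u,v)^2=\sup_{a,b>0}\ \min\Big\{\frac a{F_v(b)},\ \frac{c\,b}{F_u(a)}\Big\}.
\end{equation}

A few outlying coordinates of negligible energy can inflate (\ref{eq:F}), so we allow their removal. Let $0<\delta\le1/2$ and $w\in\{u,v\}$. Choose a level $h\ge1/(\delta\sqrt k)$ with $\sum_{|w_i|>h}w_i^2\le\delta$, set the coordinates with $|w_i|>h$ to zero, and renormalize. We call the result a \emph{$\delta$-trimming} of $w$. The only $0$-trimming of $w$ is $w$. Our threshold is
$$\td(u,v)=\max\{\tc(u',v'):\ u',v'\text{ are $\delta$-trimmings of }u,v\}.$$
In particular,
\begin{equation}\label{eq:regular}
\td(u,v)=\tc(u,v)\quad\text{if}\quad\max\{\|u\|_\infty,\|v\|_\infty\}\le\frac1{\delta\|v\|_1}.
\end{equation}

\section{Proposed Algorithm}\label{sec:alg}

The algorithm first learns column weights $\widehat w$ and then selects coordinates from the weighted row sums. Its only input besides $X$ is a tolerance $\epsilon$. Put
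$$\ell=\log\log n,\qquad T=\lceil\log^2n\rceil,\qquad T_0=\lceil\ell^2\rceil,\qquad N=\lceil e^{\ell^6}\rceil .$$
These values serve the asymptotic analysis and are not tuned for practice. There are four ingredients.

\emph{Copies.} We use Gaussian sample splitting, as in \cite{CMW}. Append independent standard Gaussian matrices to $\sqrt nX$, and mix the list by an orthogonal matrix with first column $(\eta_j)$. This produces independent matrices $\eta_j\theta\sqrt n\,uv^T+Z_j$, each $Z_j$ standard Gaussian. We make a \emph{test} copy $Y_{test}$ with $\eta_j^2=\epsilon$, and $2T+2$ \emph{pilots} with $\eta_j^2=\log^{-4}n$. The remaining weight goes to the main copy,
$$Y=\lambda uv^T+Z,\qquad\lambda^2=(1-\epsilon-o(1))\theta^2n.$$

\emph{Functions.} Let $\cF_r$ be the space of continuous piecewise linear functions on $\RR$ with knots in $2^{-r}\mathbb Z\cap[-r,r]$. These spaces are nested. Let $\cF$ be the largest one of dimension at most $\ell$.

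\emph{Insertion.} We grow subspaces $W\subset\RR^n$ and $Q\subset\RR^p$. To insert a vector into $W$, orthonormalize it against $W$ to get a new basis vector $w_j$, and store the response $P_Q^\perp Yw_j$ with the current $Q$. A vector already in $W$ is skipped. Let $R$ be the linear map that sends each $w_j$ to its stored response. Insertion into $Q$ is symmetric, with responses $P_W^\perp Y^Tq_j$ and linear map $R'$.

\emph{Picking.} In the first $T_0$ rounds, we pick a unit vector from $W$ or $Q$ uniformly at random. Afterwards, we pick the unit vector that maximizes $\|Y'w\|$ over $W$, or $\|Y'^Tq\|$ over $Q$. Here $Y'$ is a pilot reserved for that half of that round.

\begin{algorithm}[ht]
\caption{Krylov-SEPCA}\label{alg}
\begin{algorithmic}
\REQUIRE $X$ and $\epsilon$
\STATE Form the copies, and let $\widehat\jmath$ index the column of largest norm in the first pilot
\FOR{each of $N$ runs, with independent random picks}
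\STATE Set $W=\{0\}$ and $Q=\{0\}$; insert $\mathbf 1$ and $\mathbf e_{\widehat\jmath}$ into $W$
\FOR{each of $T$ rounds}
\STATE Pick $w\in W$; insert $f(Rw)$ into $Q$ for each $f$ in a basis of $\cF$
\STATE Pick $q\in Q$; insert $f(R'q)$ into $W$ for each $f$ in a basis of $\cF$
\ENDFOR
\ENDFOR
\STATE With $Y'$ the last pilot, let $\widehat w$ maximize $\|Y'w\|$ over unit vectors in the sum of the $N$ final spaces $W$
\STATE Set $z=Y_{test}\widehat w$ and $\widehat I=\{i:|z_i|>2\sqrt{\log p}\}$
\STATE Let $\widehat\mu$ minimize $\|z-\mu\|^2+22\psi(\|\mu\|_0)$, where $\psi(j)=j\log(ep/j)$ and $\psi(0)=0$
\STATE Set $\widehat u=\widehat\mu/\|\widehat\mu\|$, or any unit vector if $\widehat\mu=0$
\end{algorithmic}
\end{algorithm}

The last three lines are, up to constants, the selection rules of sum-SEPCA and FDR-SEPCA \cite{PNP}, with $\widehat w$ in place of $\mathbf 1/\sqrt n$. The projections in the responses replace the Onsager correction of message passing. Because of them, the error in one step is bounded in terms of the current spaces alone, and does not compound.

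\subsection{Computational Complexity}

The spaces in one run have dimension at most $\log^3n$, so a run uses $O(\log^5n)$ products of $X$ or $X^T$ with a vector. The vector $\widehat\mu$ is found by sorting. As $N=n^{o(1)}$, the total cost is $(pn)^{1+o(1)}$ arithmetic operations. If $k\ge\sqrt n\log^7n$, the proof shows that one run, with $T_0=0$ and without $\mathbf e_{\widehat\jmath}$, is enough. The algorithm then accesses $X$ only through $O(\log^5n)$ matrix-vector products.

\section{Main Results}\label{sec:main}

Throughout, $C$ and $\kappa$ are positive constants that depend only on $(\theta,c,\epsilon,\delta)$. We begin above the threshold.

\begin{theorem}\label{thm:upper}
Fix $\epsilon,\delta\in(0,1/2]$. Uniformly over all unit $u$ and equisigned unit $v$ with $\td(u,v)\le(1-\epsilon)\theta$, Algorithm \ref{alg} satisfies the following with probability tending to $1$.
\begin{enumerate}
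\item $|\ip{\widehat w}v|\ge\kappa$ and $|\ip zu|\ge\kappa\|z\|$.
\item $\{i:|u_i|\ge C\sqrt{\log p/n}\}\subset\widehat I\subset I$.
\item $L(\widehat u,u)\le Cs\log(ep/s)/n$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:upper} contains the proof. Part (a) needs no sparsity. Parts (b) and (c) give the rates of the sparse normal means problem \cite{BM}, to which (\ref{eq:model}) reduces when $v$ is known. In particular, $\widehat u$ is consistent whenever $s=o(n)$.

For the converse, a \emph{$J$-query algorithm} is one that sees $X$ only through $J$ adaptively chosen products $Xw$ or $X^Tq$. It may be randomized, may know the law of the signal, and has unlimited computation. Row sums, power and Lanczos iterations, their thresholded versions, and approximate message passing all have this form.

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1/2]$ and $\delta\in[0,1/2]$. Let $u$ and $v\ge0$ be unit vectors with $s=o(n)$, $k/\sqrt n\to\infty$ and $\theta\le(1-\epsilon)\td(u,v)$. Then $k\le Cs=o(n)$, and there are random vectors $x$ and $y\ge0$, independent of $G$, such that the following hold for $X=\theta xy^T+G$ and large $n$.
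\begin{enumerate}
\item With probability tending to $1$, $\|x\|_0\le2s$, both $x$ and $y$ have norm $1+o(1)$, and they are within $\sqrt{2\delta}+o(1)$ of coordinate permutations of $u$ and $v$.
\item If $k\ge\sqrt n\log^2n$ and $J\le\kappa k^2/(n\log^2n)$, then any unit vectors $\widehat u,\widehat v$ returned by a $J$-query algorithm satisfy
$$\ip{\widehat u}x^2+\ip{\widehat v}y^2\le Ck/n$$
with probability tending to $1$.
\item Every polynomial map $f:\RR^{p\times n}\to\RR^p$ of degree $D\le\kappa k^2/n$ satisfies
$$\big(\EE\ip{f(X)}x\big)^2\le(Ck/n)\,\EE\|f(X)\|^2 .$$
The same bound holds for $y$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:lower} contains the proof. The same quantity $\td$ appears in both theorems. For example, take any sequence of pairs that satisfies (\ref{eq:regular}) for some $\delta>0$, with $s=o(n)$ and $k\ge n^{1/2+\eta}$. Above $\tc(u,v)$, consistent estimation takes $O(\log^5n)$ products. Below it, any non-trivial estimation on an $o(1)$-neighborhood of the permuted pairs takes at least $n^{2\eta-o(1)}$.

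Maximizing the threshold over all pairs gives the value of the sign constraint.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item If $\theta>(c/e)^{1/4}$ and $\epsilon$ is small enough, the conclusions of Theorem \ref{thm:upper} hold uniformly over all unit $u$ and all equisigned unit $v$.
\item If $\theta<(c/e)^{1/4}$, then for any even $s$ with $\sqrt n\log^2n\ll s\ll n$ there are pairs $(u,v)$ with $\|u\|_0=s$ to which all of Theorem \ref{thm:lower} applies, with $\delta=0$.
\item If $u$ is also required to be equisigned, both statements hold with $(c/e^2)^{1/4}$ in place of $(c/e)^{1/4}$.
\end{enumerate}
\end{corollary}

The short proof is in Appendix \ref{app:cor}.

\subsection{Below the Threshold}

The obstruction in Theorem \ref{thm:lower} is computational, and its degree $k^2/n$ reappears as the exponent of a running time.

\begin{theorem}\label{thm:subexp}
Fix any $\theta>0$, and let $\bar k\le n/\log n$ be given. There is an algorithm with running time $n^{C(1+\bar k^2/n)}$ that satisfies (a)--(c) of Theorem \ref{thm:upper} with probability tending to $1$, uniformly over all unit $u$ and all equisigned unit $v$ with $\|v\|_1^2\le\bar k$.
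\end{theorem}

Appendix \ref{app:subexp} contains the proof. Thus the exponent $s^2/n$ of ordinary sparse PCA is replaced by $\|v\|_1^4/n$.

\begin{remark}
Theorem \ref{thm:lower} is unconditional, but it concerns two restricted classes of estimators. Low-degree bounds are the customary evidence of hardness for such problems \cite{SchW,SW}. They do not prove hardness for every polynomial-time algorithm.
\end{remark}

\section{The Role of Shape: Which $v$ Is Hardest?}\label{sec:shape}

Let $u$ have $s/2$ entries equal to each of $\pm1/\sqrt s$, so that $F_u(a)=s\sinh(a/s)$, and let $k=o(s)$. Draw indices $i$ and $j$ independently with probabilities $v_i^2$ and $v_j^2$, and put
$$\Lambda(v)=\min_{b>0}\frac{F_v(b)}b=\min_{b>0}\ \EE\,\frac{e^{bv_iv_j}}{bv_iv_j}.$$
If $\Lambda(v)$ stays bounded, then $\tc^4=(1+o(1))\,c/\Lambda(v)$. The upper bound follows by multiplying the two ratios in (\ref{eq:crit}). For the lower bound, take the minimizing $b$, which is $O(k)$ by (\ref{eq:third}) below, and $a=b\sqrt{c\Lambda(v)}$.

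The function $e^x/x$ has its unique minimum on $(0,\infty)$ at $x=1$. Hence $\Lambda(v)=e$ exactly when $v$ is constant on its support, and any spread in its entries lowers the threshold. For a decaying pulse $v_j\propto e^{-j/m}$ with $1\ll m\ll s$,
$$\Lambda(v)\to\min_{x>0}\ 4\sum_{d\ge0}\frac{x^{d-1}}{d!\,(d+1)^2}\approx3.57 .$$

\subsection{Comparison with Row Statistics}

Take $s=n^{0.9}$ and $k=n^{0.7}$ in this example. The coordinates of $u$ have size $n^{-0.45}$, whereas row sums need about $n^{-0.35}$ and row norms need about $n^{-0.25}$. For $(c/e)^{1/4}<\theta<c^{1/4}$ the SVD fails as well. Algorithm \ref{alg} recovers $I$ exactly, whatever the shape of $v$.

\begin{remark}
Theorem 2 of \cite{PNP} lists a detection limit of order $\log p/\sqrt n$ for Higher Criticism applied to row norms. We do not use it as a benchmark. A coordinate of that size shifts the $\chi^2_n$ statistic by $O(\log^2p)$, against a standard deviation of $\sqrt{2n}$.
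\end{remark}

\subsection{Overall Message}

For $s=o(n)$ there are three regimes. If $k=O(\sqrt n)$, Theorem \ref{thm:subexp} handles every $\theta>0$ in polynomial time. If $k/s\to\infty$, then $\td\to0$ (Appendix \ref{app:prior}), and Algorithm \ref{alg} handles every $\theta>0$. The two synthetic examples of \cite{PNP} have $k=O(1)$ and $k\asymp n$, and fall in these two regimes. A barrier can exist only for $\sqrt n\ll k\lesssim s$, and it is then located at $\td\le(c/e)^{1/4}$.

\section{Conclusions}\label{sec:concl}

We have located the breakdown point of sparse equisigned PCA for deterministic signals of any shape. One algorithm attains the oracle rates above it, while matrix-vector algorithms and low-degree polynomials fail below it. In the worst case, each equisigned factor divides the critical value of $\theta^4$ by $e$. Our analysis is limited to rank one, Gaussian noise, fixed $\theta$ and proportional dimensions. Sharp constants as $\theta\to0$, and the case of several equisigned factors, are not addressed here.

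\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We take $n$ large, and let $C$ change from line to line.

\subsection{The Best Nonlinearity}

For $g\sim\mathcal N(0,1)$, write $\bar f(x)=\EE f(x+g)$ and $\|f\|^2=\EE f(g)^2$. For a unit vector $w$ of any dimension and $t>0$, put
$$H_{w,r}(t)=\max\Big\{\sum_iw_i\bar f(tw_i):\ f\in\cF_r,\ \|f\|\le1\Big\}.$$
The identity function shows that $H_{w,r}(t)\ge t$. The first lemma says that one finite-dimensional space serves all vectors at once.

\begin{lemma}\label{lem:scalar}
Let $K\ge1$. The following hold for all unit $w$ and $t>0$.
\begin{enumerate}
\item There is $r_0=r_0(K)$ such that, for $r\ge r_0$, $H_{w,r}(t)\le Kt$ implies $t\le4r_0\|w\|_1$.
\item For $\gamma,\delta\in(0,1)$ and $\rho_0>0$ there is $r=r(K,\gamma,\delta,\rho_0)\ge r_0$ with this property. If $H_{w,r}(t)\le Kt$, there is $h\ge\rho_0/t$ with $\sum_{|w_i|>h}w_i^2\le\delta$ such that the vector $w'$, obtained by zeroing those coordinates and renormalizing, satisfies
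$$F_{w'}((1-\gamma)t^2)\le H_{w,r}(t)^2 .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the probability measure that puts mass $w_i^2$ at $tw_i$, and let $\eta=H_{w,r}(t)/t\le K$. Put $f^\sharp(x)=\int_0^1\EE f'(\tau x+g)\,d\tau$, so that $\bar f(x)=\bar f(0)+xf^\sharp(x)$. The definition of $H$ gives
\begin{equation}\label{eq:dual}
\Big|\bar f(0)\int x^{-1}d\mu+\int f^\sharp d\mu\Big|\le\eta\|f\|,\qquad f\in\cF_r .
\end{equation}
Taking $f=1$ gives $|\int x^{-1}d\mu|\le K$.

Next take $f(x)=\mathrm{sign}(x)(|x|-j)_+$ for an integer $1\le j\le r$. Then $\|f\|^2\le e^{-j^2/2}$, $\bar f(0)=0$ and $f^\sharp\ge0$. Since $|\bar f(x)-x|\le j$, we have $f^\sharp(x)\ge1/2$ for $|x|\ge2j$. Hence
\begin{equation}\label{eq:tail}
\mu(|x|\ge2j)\le2Ke^{-j^2/4}.
\end{equation}
For (a), choose $r_0$ with $2Ke^{-r_0^2/4}\le1/2$. Then $1/2\le\mu(|x|<2r_0)\le2r_0\|w\|_1/t$.

For (b), suppose that every $r\ge r_0$ has a counterexample, with associated $\mu_r$ and $\eta_r$. By (\ref{eq:tail}), along a subsequence $\mu_r$ converges weakly to a probability measure $\mu_\infty$ with sub-Gaussian tails. We may also assume that $\eta_r\to\eta_\infty$ and $\int x^{-1}d\mu_r\to m_{-1}$. Let $m_j=\int x^jd\mu_\infty$ for $j\ge0$.

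For $f\in\bigcup_r\cF_r$, the function $f^\sharp$ is bounded and continuous. So (\ref{eq:dual}) passes to the limit:
$$\Big|m_{-1}\bar f(0)+\int f^\sharp d\mu_\infty\Big|\le\eta_\infty\|f\|.$$
This extends to any polynomial. Indeed, interpolate the polynomial at the knots of $\cF_r$ and continue by constants. The interpolants and their derivatives converge almost everywhere under a fixed polynomial bound, so dominated convergence applies.

The Hermite polynomials $\He_d/\sqrt{d!}$ are orthonormal, and $\overline{\He_d}(x)=x^d$. Therefore
\begin{equation}\label{eq:parseval}
\sum_{d\ge0}m_{d-1}^2/d!\le\eta_\infty^2 .
\end{equation}
It follows that
\begin{equation}\label{eq:abs}
\Big(\int|x|^{d-1}d\mu_\infty\Big)^2\le2\eta_\infty^2\,d!,\qquad d\ge1.
\end{equation}
For odd $d$ this is immediate. For even $d$, the left side is at most $m_{d-2}m_d\le\eta_\infty^2\sqrt{(d-1)!(d+1)!}$.

Now trim the $r$th counterexample at $h=\rho/t$, where $\rho\ge\rho_0$ is large and $\mu_\infty\{\pm\rho\}=0$. With $\pi_r=\mu_r[-\rho,\rho]$, formula (\ref{eq:F}) reads
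$$\frac{F_{w'}((1-\gamma)t^2)}{t^2}=\sum_{d\ge0}\frac{(1-\gamma)^d}{d!\,\pi_r^{d+1}}\Big(\int_{|x|\le\rho}x^{d-1}d\mu_r\Big)^2 .$$
For $d=0$, the integral is within $1/\rho$ of $\int x^{-1}d\mu_r$. Let $r\to\infty$, bounding the other integrals by $\rho^{d-1}$. Then let $\rho\to\infty$, using (\ref{eq:abs}) to dominate the terms by a geometric series. The resulting upper limit is at most
$$\sum_{d\ge0}(1-\gamma)^dm_{d-1}^2/d!\le\eta_\infty^2-\gamma,$$
by (\ref{eq:parseval}) and $m_0=1$. So for some $\rho$ and all large $r$ in the subsequence, $\pi_r\ge1-\delta$ and $F_{w'}((1-\gamma)t^2)\le\eta_r^2t^2$. This is a contradiction.
\end{proof}

\subsection{One Half-Round}

We first record what a pilot reveals. Let $Y'=\lambda'uv^T+Z'$ be a copy that is independent of a $d$-dimensional space $W$, and let $d+\tau\le n$. With probability at least $1-Ce^{-\tau}$,
\begin{equation}\label{eq:pilot}
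\sup_{w\in W,\ \|w\|=1}\big|\,\|Y'w\|^2-p-\lambda'^2\ip wv^2\big|\le C\sqrt{n(d+\tau)} .
\end{equation}
To see this, expand the square. The cross term is at most $2\lambda'\|P_WZ'^Tu\|$, with $\lambda'\le\theta\sqrt n$. The singular values of a $p\times d$ standard Gaussian matrix lie within $\sqrt d+\sqrt{2\tau}$ of $\sqrt p$ with probability $1-2e^{-\tau}$ \cite{DS}, and this also bounds the norm of a Gaussian vector. The transposed statement holds as well.

At any moment of a run, write
$$a=\lambda^2\|P_Wv\|^2,\qquad b=\lambda^2\|P_Qu\|^2 .$$
These quantities never decrease. Define $\gamma$ by $(1-\gamma)^3=1-\epsilon/2$, and put $\theta_1^2=(1-\gamma)(1-\epsilon)\theta^2$. A pick $w$ has \emph{amplitude} $t=\lambda|\ip wv|$, and is \emph{good} if $t^2\ge(1-\gamma)a$. The definitions for $q$ are symmetric.

\begin{lemma}\label{lem:step}
For each fixed $r$ there are $\kappa_1,\kappa_2>0$ such that the following holds throughout a given run, with probability $1-O(n^{-2})$. Suppose that $a\ge n^{1/3}$, $b\le\kappa_1n$, and a good $w$ of amplitude $t$ is picked. Then the value $b^+$ of $b$ after the ensuing insertions satisfies $b^+\ge\kappa_2a$. If also $a\le\kappa_1n$, then
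$$b^+\ge\theta_1^2H_{u,r}(t)^2/c .$$
The symmetric statement holds for picks $q$, with last bound $a^+\ge\theta_1^2H_{v,r}(t)^2$.
\end{lemma}

\begin{proof}
We use Gaussian conditioning, as in \cite{Bol,BaM}. Condition on the pilots and on the random numbers behind the picks. We claim that, given the past responses, $P_Q^\perp ZP_W^\perp$ is standard Gaussian on $Q^\perp\otimes W^\perp$. This follows by induction. A new $w_j\perp W$ is determined by the past, and its response reveals only $P_Q^\perp Zw_j$. That vector is independent of the restriction of $P_Q^\perp Z$ to the complement of the enlarged $W$. The same applies to a new $q_j$.

Let $Q_j$ be the space $Q$ at the insertion of $w_j$. With fresh standard Gaussian vectors $\xi_j$, set
$$g_j=P_{Q_j}^\perp Zw_j+P_{Q_j}\xi_j .$$
Each $g_j$ is standard Gaussian given the past. After padding with independent columns, the $g_j$ therefore form a standard Gaussian $p\times d$ matrix $\Gamma$, where $d=\lceil\log^3n\rceil$. For a unit vector $w=\sum_j\beta_jw_j$,
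$$Rw=\lambda\ip wvu+\Gamma\beta-\zeta,\qquad\zeta=\sum_j\beta_jP_{Q_j}\big(\lambda\ip{w_j}vu+\xi_j\big).$$
With the required probability, $\|P_{Q_j}\xi_j\|\le C\sqrt d$ for all $j$. Since $Q_j\subset Q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:err}
\|\zeta\|\le\sqrt{ab}/\lambda+C\log^3n .
\end{equation}

The functions in the unit ball of $\cF_r$ share a Lipschitz constant. Hence, for fixed $f$, $t$ and unit $\beta$, both $\ip u{f(tu+\Gamma\beta)}$ and $\|f(\Gamma\beta)\|$ are $C$-Lipschitz functions of the standard Gaussian vector $\Gamma\beta$. Their means are $\sum_iu_i\bar f(tu_i)$ and at most $\sqrt p$. Each deviates from its mean by more than $\tau$ with probability at most $2e^{-\tau^2/C}$.

On the event $\|\Gamma\|_{op}\le C\sqrt n$, these quantities and their means are $C\sqrt n$-Lipschitz in $(f,t,\beta)$, for $0\le t\le\lambda$. We take a union bound over a net of mesh $1/n$, which has size $n^{O(d)}$. With the required probability, simultaneously for all such $(f,t,\beta)$,
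\begin{equation}\label{eq:unif}
\ip u{f(tu+\Gamma\beta)}\ge\sum_iu_i\bar f(tu_i)-C\log^2n,\qquad\|f(\Gamma\beta)\|\le\sqrt p+C\log^2n .
\end{equation}

Now consider the pick. The space $\cF$ is invariant under $f(x)\mapsto f(-x)$, so we may assume $\ip wv>0$. By (\ref{eq:err}) and the hypotheses, $\|\zeta\|\le C\sqrt{\kappa_1}\,t$. Let $f$ attain $H_{u,r}(t)\ge t$. Then (\ref{eq:unif}) and the Lipschitz property give
$$\ip u{f(Rw)}\ge(1-C\sqrt{\kappa_1})H_{u,r}(t),\qquad\|f(Rw)\|\le\sqrt p+Ct,$$
where $C$ does not depend on $\kappa_1$. As $\cF_r\subset\cF$, the vector $f(Rw)$ lies in the new $Q$. So, for small $\kappa_1$,
$$b^+\ge\frac{\lambda^2(1-C\sqrt{\kappa_1})^2}{(\sqrt p+Ct)^2}\,H_{u,r}(t)^2 .$$
The first claim follows from $t\le\lambda$. The second follows from $t\le\sqrt{\kappa_1n}$ and $\lambda^2/p\to(1-\epsilon)\theta^2/c$. For picks $q$, exchange the two sides.
\end{proof}

\subsection{Growth over One Round}\label{app:growth}

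Consider a round with two good picks, of amplitudes $t_1$ and $t_2$. Suppose that it starts with $n^{0.4}\le a\le\kappa_1n$, and that its first half ends with $b^+\le\kappa_1n$. We show that, for a suitable fixed $r$,
\begin{equation}\label{eq:growth}
a^+\ge(1+\epsilon/2)\,a .
\end{equation}

Lemma \ref{lem:step} applies to both halves and gives
$$t_2^2\ge\frac{(1-\gamma)\theta_1^2}{c}\,t_1^2,\qquad\frac{a^+}a\ge\frac{(1-\gamma)^2\theta_1^4}c\cdot\frac{H_{u,r}(t_1)^2}{t_1^2}\cdot\frac{H_{v,r}(t_2)^2}{t_2^2}.$$
Choose $K\ge1$ with $(1-\gamma)^2\theta_1^4K^2\ge2c$. Both ratios $H/t$ are at least $1$, so (\ref{eq:growth}) holds if either exceeds $K$.

Otherwise Lemma \ref{lem:scalar}(a) gives $t_2\le4r_0\sqrt k$, and hence
\begin{equation}\label{eq:scale}
\max\{t_1,t_2\}\le M\sqrt k
\end{equation}
for a constant $M$ that does not depend on $r$. We now fix $r$ by Lemma \ref{lem:scalar}(b) with $\rho_0=M/\delta$. This in turn fixes $\kappa_1$ and $\kappa_2$.

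The levels supplied by that lemma are at least $1/(\delta\sqrt k)$, so they define $\delta$-trimmings $u'$ and $v'$. Put $\tilde a=(1-\gamma)^2a$, $\tilde b=(1-\gamma)^2b^+$ and $\vartheta^2=(1-\gamma)^2\theta_1^2=(1-\epsilon/2)(1-\epsilon)\theta^2$. The two lemmas give
$$c\,\tilde b\ge\vartheta^2F_{u'}(\tilde a),\qquad(1-\gamma)^2a^+\ge\vartheta^2F_{v'}(\tilde b).$$
We have $\vartheta>(1-\epsilon)\theta\ge\tc(u',v')$. So the first inequality and (\ref{eq:crit}) force $\tilde a/F_{v'}(\tilde b)\le(1-\epsilon)^2\theta^2$. The second then yields $a^+/a\ge(1-\epsilon/2)/(1-\epsilon)$, which proves (\ref{eq:growth}).

\subsection{The Learned Weights}\label{app:weights}

\emph{The start.} The vector $\mathbf 1$ gives $a\ge\lambda^2k/n$. If $k<\sqrt n/\log^6n$, then $\|v\|_\infty^2\ge1/k>\log^6n/\sqrt n$. In that case (\ref{eq:pilot}), applied to each coordinate axis with $\tau=4\log n$, gives $v_{\widehat\jmath}^2\ge\|v\|_\infty^2/2$. So every run starts with $a\ge\sqrt n/(C\log^6n)$.

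\emph{The random picks.} During the first $T_0$ rounds the spaces have dimension $O(\ell^3)$. The good picks contain a spherical cap of fixed angle, so each pick is good with conditional probability at least $e^{-C\ell^3}$. Given the copies, the runs are independent, and each makes $2T_0$ good picks with probability at least $e^{-C\ell^5}$. Since $N\ge e^{\ell^6}$, some run does so with probability tending to $1$.

\emph{The later picks.} Each pilot is independent of the space to which it is applied. As $N=n^{o(1)}$, a union bound lets us assume that Lemma \ref{lem:step}, and (\ref{eq:pilot}) with $\tau=4\log n$, hold throughout all runs. A pick $w$ made with a pilot then has $t^2\ge a-C\sqrt n\log^{5.5}n$, and likewise for $q$.

Follow a run whose random picks are good, until $\max\{a,b\}$ first exceeds $\kappa_1n$. If this has not happened after $T_0$ rounds, then (\ref{eq:growth}) gives $a\ge\sqrt n\log^7n$. Together with $b^+\ge\kappa_2a$, this makes the later picks good, so (\ref{eq:growth}) continues to hold. The level $\kappa_1n$ is therefore crossed within $O(\log n)<T$ rounds. If $b$ crosses first, the next pick is good, and Lemma \ref{lem:step} gives $a^+\ge\kappa_2\kappa_1n$. In either case the run ends with $\|P_Wv\|$ bounded away from zero. When $k\ge\sqrt n\log^7n$, the vector $\mathbf 1$ alone makes all pilot picks good, as claimed in Section \ref{sec:alg}.

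The sum of the final spaces has dimension $n^{o(1)}$ and is independent of the last pilot. By (\ref{eq:pilot}), $|\ip{\widehat w}v|\ge\kappa$.

\subsection{Coordinate Selection and Risk}

The test copy is independent of $\widehat w$. Hence $z=\alpha u+\xi$, where $\xi$ is standard Gaussian and $|\alpha|\ge\kappa\theta\sqrt{\epsilon n}$. With probability tending to $1$ we have $|\ip\xi u|\le\log n$, $\|\xi\|\le2\sqrt p$ and $\|\xi\|_\infty\le2\sqrt{\log p}$. These bounds give the rest of (a), after decreasing $\kappa$, and (b).

For (c) we use the model selection argument of \cite{BM}. Recall that $\PP(\chi_j^2>2j+3\tau)\le e^{-\tau}$ and $\binom pj\le e^{\psi(j)}$. Taking $\tau=3\psi(j)$ shows that, with probability at least $1-1/p$, $\|\xi_S\|^2\le11\psi(|S|)$ for all index sets $S$. Let $\Delta=\widehat\mu-\alpha u$ and $\widehat s=\|\widehat\mu\|_0$. Optimality of $\widehat\mu$ gives
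$$\|\Delta\|^2\le2\ip\xi\Delta+22\psi(s)-22\psi(\widehat s).$$
Also $2\ip\xi\Delta\le\|\Delta\|^2/2+22\psi(s)+22\psi(\widehat s)$. So $\|\Delta\|^2\le88\psi(s)$, and $L(\widehat u,u)\le4\|\Delta\|^2/\alpha^2\le C\psi(s)/n$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix, $\lambda=\theta\sqrt n$ and $Y=\sqrt nX=\lambda xy^T+Z$.

\subsection{The Scale of the Barrier and the Prior}\label{app:prior}

\begin{lemma}\label{lem:barrier}
Let $u$ and $v\ge0$ be unit vectors, and let $a,b>0$ satisfy $F_v(b)\le Aa$ and $F_u(a)\le Ab$. Then, for some $C=C(A)$,
$$k/C\le a,b\le Ck,\qquad k\le Cs,\qquad\|u\|_\infty^2,\ \|v\|_\infty^2\le C\log(2k)/k .$$
\end{lemma}

\begin{proof}
The terms $d=0,1$ of (\ref{eq:F}) give $k\le Aa$, $b\le Aa$ and $a\le Ab$. By Cauchy--Schwarz, $\|v\|_1\sum_jv_j^3\ge1$, so the term $d=2$ gives
\begin{equation}\label{eq:third}
F_v(b)\ge b^2/(2k).
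\end{equation}
As $F_v(b)\le A^2b$, we get $b\le2A^2k$. Since $\sum_iu_i^4\ge1/s$, the term $d=3$ gives $a^3/(6s^2)\le A^2a$, so $a\le Cs$. Finally, with $\xi=a\|u\|_\infty^2$, the terms with odd $d$ give $\xi\sinh\xi\le aF_u(a)\le A^2a^2$. Hence $\xi\le C\log(2k)$. The same argument applies to $v$.
\end{proof}

A $\delta$-trimming moves a unit vector by at most $\sqrt{2\delta}$ and does not enlarge its support. At level $h$, it removes $\ell_1$ mass at most $\delta/h$ and keeps at least $(1-\delta)/h$. So it changes $k$ by a factor in $[1/4,2]$. By Lemma \ref{lem:barrier}, $k\le Cs$ whenever $\td$ is bounded away from zero. From now on we replace $(u,v)$ by the trimmings that attain $\td$.

Let $v^\circ$ be $v$ with its entries below $n^{-1/2}$ set to zero. Then
$$\|v-v^\circ\|^2\le\sqrt{k/n}\to0,\qquad\|v^\circ\|_0\le\sqrt{kn}=o(n),\qquad F_{v^\circ}\le F_v .$$
Draw each $x_i$ uniformly from the $p$ entries of $u$, and each $y_j$ uniformly from the $n$ entries of $v^\circ$, all independently. Both $\pi_x=\PP(x_1=0)$ and $\pi_y=\PP(y_1=0)$ tend to $1$.

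Choose $a,b$ for which the minimum in (\ref{eq:crit}) is at least $\theta^2(1-\epsilon)^{-3/2}$. Lemma \ref{lem:barrier} applies to them, and for large $n$,
\begin{equation}\label{eq:super}
\frac{\lambda^2F_u(a)}{p\,\pi_x}\le(1-\epsilon)b,\qquad\frac{\lambda^2F_{v^\circ}(b)}{n\,\pi_y}\le(1-\epsilon)a .
\end{equation}

We now prove (a). The count $\|x\|_0$ is binomial with mean $s\to\infty$, which gives the first claim. Let $\phi(t)=t|t|$, so that $(t-t')^2\le2|\phi(t)-\phi(t')|$. Let $n_x(\tau)$ count the $i$ with $\phi(x_i)>\tau$ if $\tau>0$, and those with $\phi(x_i)<\tau$ if $\tau<0$. This count is binomial with mean $n_u(\tau)$. Moreover $\int n_u=1$, and $n_u$ vanishes for $|\tau|>\|u\|_\infty^2$. Matching the entries of $x$ and $u$ in sorted order gives
$$\EE\sum_i(x_{(i)}-u_{(i)})^2\le2\int\EE|n_x-n_u|\,d\tau\le2\int\sqrt{n_u}\,d\tau\le2\sqrt2\,\|u\|_\infty\to0 .$$
The same argument compares $y$ with $v^\circ$. This proves (a).

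\subsection{Matrix-Vector Algorithms}

Orthogonalizing the queries is standard \cite{SER}, and comparison with a scalar Gaussian channel is used in \cite{MWu} for a bounded number of first order steps. To handle many arbitrary queries, we take a union bound over their possible overlaps with the signal.

\emph{Reduction.} Count the two outputs as further queries, so that $J\le C\kappa k^2/(n\log^2n)$. We may assume that the queries on each side are orthonormal, with spans $W$ and $Q$. We may also assume that the reply to $w$ is $P_Q^\perp Yw$, since earlier replies determine $P_QYw$. By the conditioning argument of Lemma \ref{lem:step}, given $(x,y)$ and the past, this reply has the law of
$$P_Q^\perp(\alpha x+g),\qquad\alpha=\lambda\ip wy,\quad g\sim\mathcal N(0,I_p).$$
Replies to queries $q$ are symmetric.

Round each $\alpha$ toward zero to a multiple $\bar\alpha$ of $n^{-3}$. This changes the joint law of the signal and the transcript by at most $CJn^{-3}\sqrt n=o(1)$ in total variation. So it suffices to treat the rounded experiment.

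We realize that experiment with processes $U_\tau=\tau x+B_\tau$ and $V_\tau=\tau y+B'_\tau$, where $B$ and $B'$ are independent standard Brownian motions in $\RR^p$ and $\RR^n$. Each process has a clock, which starts at $0$. To answer $w$ when the clock of $U$ reads $\tau$, use $(U_{\tau+\bar\alpha^2}-U_\tau)/\bar\alpha$ for $\bar\alpha x+g$, and advance the clock by $\bar\alpha^2$. If $\bar\alpha=0$, use a spare Gaussian vector. Queries $q$ use $V$ in the same way. The two clocks never exceed $\lambda^2\|P_Wy\|^2$ and $\lambda^2\|P_Qx\|^2$, respectively.

\emph{Scripts.} Let $\mathcal G$ be generated by $(U_\tau)_{\tau\le a}$, $(V_\tau)_{\tau\le b}$, the spare vectors and the algorithm's randomness. A \emph{script} is a list of at most $J$ possible values of $\bar\alpha$. Since $|\alpha|\le Cn$, there are at most $n^{5J}$ scripts. Run the algorithm with a script in place of the true values, and stop when the script ends or when a clock would pass $a$ or $b$, respectively. The resulting spaces $W$ and $Q$, including any unanswered query, are $\mathcal G$-measurable.

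Given $\mathcal G$, the coordinates of $x$ are independent, with means $\widehat x_i=\EE[x_i\mid U_{a,i}]$. The likelihood ratio of $U_{a,i}$ against $\mathcal N(0,a)$, given $x_i$, is $\exp(x_iU_{a,i}-ax_i^2/2)$. Its average over $x_i$ is at least $\pi_x$. With $x_i'$ an independent copy of $x_i$, Bayes' formula therefore gives
$$\EE\,\widehat x_i^2\le\pi_x^{-1}\,\EE\big[x_ix_i'e^{ax_ix_i'}\big]=\frac{F_u(a)}{p^2\pi_x}.$$
By (\ref{eq:super}), $\lambda^2\|\widehat x\|^2$ has mean at most $(1-\epsilon)b$. Its variance is at most $\lambda^2\|u\|_\infty^2b$, which is $o(b^2)$ by Lemma \ref{lem:barrier}. So $\lambda^2\|\widehat x\|^2\le(1-\epsilon/2)b$ with probability tending to $1$.

For a $\mathcal G$-measurable unit vector $q$, Hoeffding's inequality gives
$$\PP\big(|\ip q{x-\widehat x}|>\tau\|u\|_\infty\ \big|\ \mathcal G\big)\le2e^{-\tau^2/2}.$$
Take a union bound over all scripts and over a $1/2$-net, of size at most $5^J$, of the unit sphere of each $Q$. With probability tending to $1$, every script has
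$$\lambda^2\|P_Q(x-\widehat x)\|^2\le C\lambda^2\|u\|_\infty^2J\log n\le C\kappa b .$$
For small $\kappa$, every script thus has $\lambda^2\|P_Qx\|^2\le b$. Symmetrically, every script has $\lambda^2\|P_Wy\|^2\le a$.

\emph{Induction.} Work on this event, and suppose that the true run has kept its clocks below $a$ and $b$ so far. Its spaces, including the next query, are then those of a script. They satisfy the two bounds, so answering that query also keeps the clocks below $a$ and $b$. The bounds therefore hold at the end, and
$$\ip{\widehat u}x^2+\ip{\widehat v}y^2\le(a+b)/\lambda^2\le Ck/n .$$
This proves (b).

\subsection{Low-Degree Polynomials}

We use the duality method of Sohn and Wein \cite{SW}. The certificate below adapts theirs for the Bernoulli prior, and is written in function-valued form as in \cite{FJSW}. The main step is to bound its norm for an arbitrary shape.

\emph{The certificate.} View $\alpha\in\mathbb N^{p\times n}$ as a bipartite multigraph with $|\alpha|$ edges. Its vertex set $V(\alpha)$ consists of row $1$ and the endpoints of its edges. Let $\mathcal C$ be the set of $\alpha$ with $|\alpha|\le D$ that are connected on $V(\alpha)$; it includes $\alpha=0$. Let $E_\alpha$ be the event that all coordinates of $x$ and $y$ indexed by $V(\alpha)$ vanish. With $S=\lambda xy^T$ and multi-index notation, put
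$$\omega=\sum_{\alpha\in\mathcal C}\frac{\EE[x_1S^\alpha]}{\alpha!}\,\He_\alpha(Z)\,\frac{1_{E_\alpha}}{\PP(E_\alpha)} .$$
We have $\He_\beta(S+Z)=\sum_{\alpha\le\beta}\binom\beta\alpha S^{\beta-\alpha}\He_\alpha(Z)$. For $|\beta|\le D$, orthogonality then gives
$$\EE[\omega\,\He_\beta(Y)]=\sum_{\alpha\in\mathcal C,\ \alpha\le\beta}\binom\beta\alpha\EE[x_1S^\alpha]\ \EE[S^{\beta-\alpha}\mid E_\alpha].$$
A term vanishes if an edge of $\beta-\alpha$ touches $V(\alpha)$. So only one term remains, in which $\alpha$ is the component of row $1$ in $\beta$. By independence, that term equals $\EE[x_1S^\beta]=\EE[x_1\He_\beta(Y)]$.

Hence $\EE[x_1f(Y)]=\EE[\omega f(Y)]$ for every scalar polynomial $f$ of degree at most $D$, and
\begin{equation}\label{eq:cert}
\big(\EE[x_1f(Y)]\big)^2\le\EE f(Y)^2\cdot\EE\omega^2,\qquad\EE\omega^2=\sum_{\alpha\in\mathcal C}\frac{(\EE[x_1S^\alpha])^2}{\alpha!\,\PP(E_\alpha)} .
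\end{equation}

\emph{Removing cycles.} Write each $\alpha\in\mathcal C$ as a spanning tree, rooted at row $1$, plus a multigraph $\beta$ on the same vertices. Let $\beta$ have $l\le D$ edges, row degrees $\nu_i$ and column degrees $\nu'_j$. Note that $\alpha!\ge\beta!$.

Apart from $1/\alpha!$, the summand in (\ref{eq:cert}) is a product. Each edge contributes $\lambda^2$. A row $i$ with $m$ children in the tree contributes $(\EE x_1^{1+m+\nu_i})^2/\pi_x$; at the root, the factor $x_1$ takes the place of the parent edge. Columns contribute similarly.

Counting ordered lists of edges shows that the sum of $1/\beta!$ over all $\beta$ with given degrees equals $l!/(\prod_i\nu_i!\prod_j\nu'_j!)$. By Lemma \ref{lem:barrier}, for small $\kappa$ we have $\lambda^2D\le\epsilon^2ab$. So, summing over $\beta$ with given degrees,
$$\sum_\beta\frac{\lambda^{2l}}{\beta!}\le\prod_i\frac{(\epsilon a)^{\nu_i}}{\nu_i!}\prod_j\frac{(\epsilon b)^{\nu_j'}}{\nu_j'!}.$$

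All terms are non-negative, so we may sum over the degrees without constraint. It follows that $\EE\omega^2$ is at most the total weight of the trees rooted at row $1$. Here an edge weighs $\lambda^2$, and a row with $m$ children weighs
$$\varphi_m=\frac1{\pi_x}\sum_{\nu\ge0}(\EE x_1^{1+m+\nu})^2\frac{(\epsilon a)^\nu}{\nu!}.$$
Columns are weighted in the same way, with $y_1$, $\pi_y$ and $\epsilon b$. By (\ref{eq:F}) and the binomial theorem,
$$\sum_{m\ge0}\varphi_m\frac{\tau^m}{m!}=\frac{F_u(\epsilon a+\tau)}{p^2\pi_x}.$$

\emph{Summing trees.} Let $A_h$ and $B_h$ be the total weights of the trees of height at most $h$ rooted at a given row and at a given column. Put $A_{-1}=B_{-1}=0$. A row can choose $m$ children in at most $n^m/m!$ ways. Dropping the requirement that their subtrees be disjoint, and arguing likewise for columns, we get
$$A_h\le\frac{F_u(\epsilon a+n\lambda^2B_{h-1})}{p^2\pi_x},\qquad B_h\le\frac{F_{v^\circ}(\epsilon b+p\lambda^2A_{h-1})}{n^2\pi_y}.$$
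By (\ref{eq:super}) and induction, $p\lambda^2A_h\le(1-\epsilon)b$ and $n\lambda^2B_h\le(1-\epsilon)a$ for all $h$. Thus $\EE\omega^2\le b/(p\lambda^2)$.

Apply (\ref{eq:cert}) to each coordinate of a polynomial map $f$, and sum using Cauchy--Schwarz. This gives $(\EE\ip fx)^2\le(b/\lambda^2)\,\EE\|f\|^2$, and $b/\lambda^2\le Ck/n$. The argument for $y$ is symmetric. This proves (c). \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

A minimum is at most a geometric mean. So (\ref{eq:crit}) and (\ref{eq:e}) give
$$\tc^4\le\sup_{a,b}\frac{c\,ab}{F_u(a)F_v(b)}\le\frac ce ,$$
and the bound is $c/e^2$ if $u$ is equisigned too. Trimming preserves signs, so the same bounds hold for $\td$. Theorem \ref{thm:upper} now gives the positive statements.

For the converses, let $v$ be constant on $k$ coordinates and zero elsewhere, so that $F_v(b)=ke^{b/k}$. For (b), take $u$ as in Section \ref{sec:shape} and $\sqrt n\log^2n\le k=o(s)$. At $(a,b)=(\sqrt{ce}\,k,k)$, both ratios in (\ref{eq:crit}) tend to $\sqrt{c/e}$. For (c), let $u$ be constant on $s$ coordinates and take $k=\lceil s/\sqrt c\rceil$. At $(a,b)=(s,k)$, both ratios tend to $\sqrt c/e$. \qed

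\section{Proof of Theorem \ref{thm:subexp}}\label{app:subexp}

We search over sparse starting vectors, an idea used for sparse PCA in \cite{DKWB,HSV}. Take $\epsilon=1/2$ and $m=\lceil C_0\bar k^2/n\rceil$, with $C_0$ a large constant.

The $m$ largest entries of $v$ have squared mass at least $\min\{1/2,m/(4k)\}$. Indeed, if the other entries have squared mass at least $1/2$, then the $m$th largest entry is at least $1/(2\sqrt k)$. Let $\mathcal N$ be the union, over all supports of size $m$, of $1/2$-nets of their unit spheres. Then $|\mathcal N|\le(5n)^m$, and some $w_0\in\mathcal N$ has
$$\ip{w_0}v^2\ge\min\{1/4,\ m/(8k)\}.$$

For each element of $\mathcal N$, compute $\widehat w$ as in Algorithm \ref{alg}, with that element in place of $\mathbf e_{\widehat\jmath}$. The runs for $w_0$ start either with $a\ge\lambda^2/4$, which is already enough, or with
$$a\ge\lambda^2\max\{k/n,\ m/(8k)\}.$$
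In the second case, $a\ge\sqrt n/C$ and $a\ge C_0k\lambda^2/(8n)$. Take $r=r_0$ in Appendix \ref{app:growth}. For large $C_0$, no good pick can satisfy (\ref{eq:scale}). So one of the two ratios $H/t$ always exceeds $K$, and (\ref{eq:growth}) holds with no condition on $\td$. By Appendix \ref{app:weights}, the output for $w_0$ has $|\ip{\widehat w}v|\ge\kappa$ with probability tending to $1$.

Finally, split the test copy into two copies of equal strength. Using the first, $Y'$, keep the output that maximizes $\|Y'\widehat w\|$. Apply (\ref{eq:pilot}) to each output, with $d=1$ and $\tau=2m\log(5n)=o(n)$. The errors are $o(n)$ simultaneously, so the kept vector has overlap at least $\kappa/2$ with $v$. The last part of Appendix \ref{app:upper}, applied to the second copy, gives (a)--(c). The running time is $n^{O(m)}$. \qed

\end{document}
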